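\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\xhdr}[1]{\vspace{0.5mm}\noindent{\textbf{#1.}}\hspace{0.5mm}}

\title{A short proof of optimal LP rounding\\ for clustering with categorical edge labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Group interactions often come with a type, and can then be recorded as a
hypergraph with labeled edges. Categorical edge clustering asks for node labels
under which as few edges as possible contain a node labeled differently from the
edge. For $k$ labels and edges of size at most $r$, Amburg, Veldt, and Benson
rounded a linear program to within a factor $2-1/q$, where $q=\min\{k,r+1\}$.
Veldt later reached the integrality gap $2-2/q$, using three threshold
distributions and, for graphs, 46 auxiliary linear programs.

Here, we prove the factor $2-2/q$, and hence the original guarantee, by one short
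argument for all $k$ and $r$. We raise the fractional assignments to the power
$q/2$ and round them with exponential clocks. The analysis consists of an
elementary probability calculation and Bernoulli's inequality. The same
calculation also gives the original theorem for the original algorithm.
\end{abstract}

\maketitle

\section{Introduction}
Many datasets describe both who interacts and in what way. Coauthors write for a
particular venue, and ingredients are combined in a particular cuisine. A
hypergraph with colored edges captures this information, and it is natural to
look for a coloring of the nodes that agrees with most of the edges. Amburg,
Veldt, and Benson~\cite{AVB} studied the problem of minimizing the number of
edges that disagree, which is NP-hard once there are three colors.

Their main theorem rounds a linear programming (LP) relaxation to a clustering
whose expected cost is at most
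\[
\min\Bigl\{2-\frac1k,\;2-\frac1{r+1}\Bigr\}
\]
times the LP value, where $k$ is the number of colors and $r$ is the largest edge
size. Veldt~\cite{Veldt} improved the factor to $\min\{2-2/k,\,2-2/(r+1)\}$, which
is best possible for this relaxation. Both proofs compare the LP variables with a
threshold and resolve conflicts by a random ordering of the colors. An edge
behaves differently according to where its variables lie relative to the
threshold, so both proofs split into cases.

In this work, we remove the threshold. Each color draws one random multiplier,
and each node takes the color for which its rescaled LP mass is largest. The
probability of a mistake at an edge then has a closed form. Bounding it by a
multiple of the edge's LP cost amounts to saying that a convex function lies
above one of its tangents.

Section~\ref{sec:main} contains the whole proof, which uses no outside result on
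clustering or polyhedra. It gives the optimal factor for every $k$ and $r$,
including $4/3$ for graphs and an exact solution for two colors. Since the
theorem of~\cite{AVB} is phrased for a particular threshold algorithm,
Section~\ref{sec:threshold} also derives that statement from our one lemma. The
approximation factors are known; the contribution is the rounding rule and its
proof.

\section{Preliminaries and related work}
An instance is a hypergraph $G=(V,E,C,\ell)$ with colors $C=\{1,\dots,k\}$, edge
labels $\ell\colon E\to C$, and nonempty edges of size at most $r$. We assume
$k,r\ge2$ and write
\[
q=\min\{k,\,r+1\}\ge 2 .
\]

\subsection{The objective and its relaxation}
A clustering is a map $Y\colon V\to C$. It makes a \emph{mistake} at $e$ if
$Y[v]\ne\ell(e)$ for some $v\in e$, and its cost is the number of mistakes. The
relaxation of~\cite{AVB} is
\begin{equation}\label{eq:lp}
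\begin{array}{lll}
\min & \sum_{e\in E}x_e\\[1mm]
\text{s.t.} & \sum_{j\in C}p_v^j=1 & \text{for } v\in V,\\[1mm]
& p_v^{\ell(e)}\ge 1-x_e & \text{for } e\in E,\ v\in e,\\[1mm]
& \text{all variables in } [0,1].
\end{array}
\end{equation}
(That paper uses the complementary variables $x_v^j=1-p_v^j$.) Every clustering
gives a $0/1$ solution of the same cost, so the LP value is a lower bound on the
optimum. By linearity of expectation, a rounding with
$\Pr[\text{mistake at }e]\le\alpha x_e$ for every $e$ is therefore an
$\alpha$-approximation in expectation. We prove bounds of this form for every
feasible solution, so they also apply when edges have nonnegative weights.

\subsection{Relation to earlier proofs}
The proof in~\cite{AVB} is short but does not reach the integrality gap. It
limits the number of colors that can pass the threshold at a node, treats three
ranges of $x_e$, and then balances the resulting bounds to choose a threshold for
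$k$ and another for $r$. Veldt~\cite{Veldt} draws the threshold at random, from
$(\frac12,\frac34)$ for the bound in $k$, from $(\frac12,\frac23)$ for the bound
in $r\ge3$, and from $(\frac12,\frac78)$ for graphs. He handles $k=2$ by total
unimodularity, and the graph case by dual solutions to 46 auxiliary LPs.

Short proofs exist for the factor $2-2/k$ alone. Han and Veldt~\cite{HV} apply
Hochbaum's rounding~\cite{Hochbaum} to a half-integral solution~\cite{NT} of a
vertex cover relaxation. Sairam, Yalam, and Veldt~\cite{SYV} adapt the multiway
cut rounding of Chekuri and Madan~\cite{CM}. Neither argument gives a bound in
terms of $r$. The vertex cover relaxation cannot do so: on a star with $k$
differently colored edges, its value is $k/2$ and the optimum is $k-1$, although
$r=2$.

\subsection{Additional related work}
Angel et al.~\cite{Angel} first studied the problem on graphs, in its
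maximization form. Rounding with shared exponential variables is the geometric
rounding of Ge, He, Ye, and Zhang~\cite{GHYZ} and the exponential clocks method of
Buchbinder, Naor, and Schwartz~\cite{BNS}, and it is closely related to the
rounding of Kleinberg and Tardos~\cite{KT}. The calculation in
Lemma~\ref{lem:clock} is standard for this method; see the treatment of bundles
in~\cite{GHYZ} and the collision formula of Moulton and Jiang~\cite{MJ}. The idea
of distorting an LP solution before rounding it also comes from work on multiway
cut~\cite{BNS,BSW}. What we add is the observation that clocks applied to the
power $q/2$ attain the integrality gap of~\eqref{eq:lp}. We do not know of an
earlier source for this.

\section{Any number of categories}\label{sec:main}
We first bound the probability of a mistake when clocks are applied to arbitrary
scores, and then choose the scores.

\subsection{An algorithm based on exponential clocks}
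Let $Z_1,\dots,Z_k$ be independent random variables with
$\Pr[Z_j>z]=\exp(-z)$ for $z\ge0$. Given scores $f_v^j\ge0$, \emph{clock rounding}
assigns to each node $v$ the color $j$ that maximizes $f_v^j/Z_j$. A node whose
scores are all zero gets an arbitrary color. At any other node, a tie for the
maximum has probability zero, and we ignore it. Algorithm~\ref{alg:clock} is clock
rounding with $f_v^j=(p_v^j)^{q/2}$.

\begin{algorithm}[tb]
\DontPrintSemicolon
\caption{LP rounding with exponential clocks.}
\label{alg:clock}
{\bfseries Input:} $G=(V,E,C,\ell)$, with $q=\min\{k,r+1\}$.\;
{\bfseries Output:} A clustering $Y\colon V\to C$.\;
Compute an optimal solution $(p,x)$ of~\eqref{eq:lp}.\;
Draw independent rate-one exponentials $Z_1,\dots,Z_k$.\;
\lFor{$v\in V$}{$Y[v]\leftarrow\arg\max_{j}\,(p_v^j)^{q/2}/Z_j$.}
\end{algorithm}

\begin{lemma}\label{lem:clock}
Let $e$ be an edge of color $c$ and let $\rho\ge0$. Suppose that every $v\in e$
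has $f_v^c>0$ and $\sum_{j\ne c}f_v^j\le\rho f_v^c$. Then clock rounding satisfies
\[
\Pr[\text{mistake at }e]\le\frac{(q-1)\rho}{1+(q-1)\rho}.
\]
\end{lemma}
\begin{proof}
Arrange the ratios $f_v^j/f_v^c$ in a table with a row for each $v\in e$ and a
column for each $j\ne c$. Let $\lambda_j$ be the maximum of column $j$, and let
$\Lambda=\sum_{j\ne c}\lambda_j$. Each row sums to at most $\rho$, so each
$\lambda_j$ is at most $\rho$ and the whole table sums to at most $r\rho$. Hence
\[
\Lambda\le\min\{k-1,\,r\}\,\rho=(q-1)\rho .
\]
All nodes of $e$ receive color $c$ exactly when $Z_j>\lambda_jZ_c$ for every
$j\ne c$. Conditioning on $Z_c=z$, this has probability
\[
\int_0^\infty\exp(-z)\prod_{j\ne c}\exp(-\lambda_jz)\,dz=\frac1{1+\Lambda}.
\]
A mistake thus has probability $\Lambda/(1+\Lambda)$, which increases with
$\Lambda$.
\end{proof}

\subsection{The approximation guarantee}
\begin{theorem}\label{thm:main}
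For every feasible solution of~\eqref{eq:lp} and every edge $e$, the rounding in
Algorithm~\ref{alg:clock} satisfies
\[
\Pr[\text{mistake at }e]\le\Bigl(2-\frac2q\Bigr)x_e .
\]
In particular, the algorithm is a $\min\{2-\frac2k,\,2-\frac2{r+1}\}$-approximation
in expectation.
\end{theorem}
\begin{proof}
Write $c=\ell(e)$, $x=x_e$, and $a=q/2\ge1$. We may assume $0<x<1$, since the
claim is trivial for $x=1$, and for $x=0$ every node of $e$ has all its mass on
$c$. Each $v\in e$ has mass at least $1-x$ on $c$ and at most $x$ elsewhere. As
$a\ge1$,
\[
\sum_{j\ne c}\Bigl(\frac{p_v^j}{p_v^c}\Bigr)^{a}
\le\Bigl(\sum_{j\ne c}\frac{p_v^j}{p_v^c}\Bigr)^{a}
\le\Bigl(\frac{x}{1-x}\Bigr)^{a}=:\rho .
\]
Bernoulli's inequality, $u^a\ge1+a(u-1)$ for $u\ge0$, gives
\[
\frac1\rho=\Bigl(\frac1x-1\Bigr)^{a}\ge1+a\Bigl(\frac1x-2\Bigr)=\frac{q}{2x}-(q-1).
\]
By Lemma~\ref{lem:clock},
\[
\Pr[\text{mistake at }e]\le\frac{q-1}{q-1+1/\rho}\le\frac{q-1}{q/(2x)}
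=\Bigl(2-\frac2q\Bigr)x.\qedhere
\]
\end{proof}

Since $2-2/q<2-1/q$, this implies the guarantee of~\cite{AVB}, against the same
LP. For graphs, $q\le3$ and the factor is at most $4/3$. For two categories, the
expected cost is at most the optimum, so the output is optimal with probability
one.

\xhdr{Tightness and the choice of exponent}
The following instance of Veldt~\cite{Veldt} shows that the factor cannot be
improved against~\eqref{eq:lp}. Take $q$ edges of distinct colors and, for each
pair of them, one node lying in just those two. The edges have size $q-1\le r$,
and any two conflict, so every clustering makes at least $q-1$ mistakes. Splitting
each node evenly between its two colors gives an LP solution of value $q/2$, with
every $x_e=\frac12$.

This example also explains the exponent. With a general exponent $a\ge1$, the
lemma bounds the probability of a mistake by
\[
\frac{q-1}{q-1+(1/x-1)^a}.
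\]
Whatever $a$ is, this curve meets the line $(2-2/q)x$ at $x=\frac12$, where its
slope is $4a(q-1)/q^2$. To stay below the line it must be tangent there, which
forces $a=q/2$.

\xhdr{Computational considerations}
Once the LP is solved, the rounding takes $k$ random draws and $O(k|V|)$
operations on real numbers, and it does not look at the edges. Infinite precision
is unnecessary. Each comparison tests some $\log Z_i-\log Z_j$ against a fixed
number, and this difference has density at most $1/4$. The probability that some
comparison has margin below $2^{-b}$ is therefore $O(k^2|V|2^{-b})$. Generating
digits on demand thus samples the output exactly in expected polynomial time.

\section{The case of threshold rounding}\label{sec:threshold}
We now return to Algorithm~2 of~\cite{AVB}. Given a threshold $t$, it calls color
$j$ a candidate for $v$ if $x_v^j<t$, that is, if $p_v^j>1-t$. Each node takes the
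candidate of highest priority in a common, uniformly random ordering of the
colors, or an arbitrary color if it has no candidate. The relative order of
$Z_1,\dots,Z_k$ is uniformly random, so this algorithm is clock rounding with
score $1$ for candidates and $0$ for all other colors.

Theorem~\ref{thm:main} does not depend on this section. We include it so that the
original statement is also covered literally. The ranges of $x_e$ below are those
of~\cite{AVB}, and Lemma~\ref{lem:clock} does the counting.

\begin{theorem}[Amburg, Veldt, and Benson~\cite{AVB}]\label{thm:avb}
Let $s=k$ or $s=r+1$. Threshold rounding with $t=s/(2s-1)$ is a
$(2-1/s)$-approximation in expectation.
\end{theorem}
\begin{proof}
As $1/t=2-1/s$, it suffices to show that a mistake at $e$ has probability at most
$x_e/t$. This is trivial unless $x_e<t$, and then $\ell(e)$ is a candidate for
every node of $e$. If $x_e\le1-t$, it is the only candidate and there is no
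mistake. Otherwise, a node has at most two candidates because $1-t\ge1/3$. Thus
Lemma~\ref{lem:clock} applies with $\rho=1$ and bounds the probability by
\[
\frac{q-1}{q}\le\frac{s-1}{s}=\frac{1-t}{t}<\frac{x_e}{t}.\qedhere
\]
\end{proof}

\section{Discussion}
The rounding of~\cite{AVB} and Algorithm~\ref{alg:clock} differ only in the
function that turns LP mass into a score. A step function gives the factor
$2-1/q$ and a division into cases. A power gives the optimal factor $2-2/q$ from a
single inequality. The parameters $k$ and $r$ enter the proof only through the
numbers of columns and rows of one table, which is why a single argument yields
both bounds.

The exponent can also be matched to a different objective. With scores
$f_v^j=p_v^j$, Lemma~\ref{lem:clock} shows that $e$ avoids a mistake with
probability at least $(1-x_e)/(q-1)$. This is in substance the auction bound of Ge
et al.~\cite{GHYZ}. For the problem of maximizing the number of correctly
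clustered edges, it gives the ratio $1/\min\{k-1,r\}$. On graphs this is at least
$1/2$, compared with $154/405$ in~\cite{CSSV}.

\begin{thebibliography}{99}

\bibitem{AVB}
I.~Amburg, N.~Veldt, and A.~R. Benson.
Clustering in graphs and hypergraphs with categorical edge labels.
In \emph{The Web Conference}, 2020. arXiv:1910.09943.

\bibitem{Angel}
E.~Angel, E.~Bampis, A.~Kononov, D.~Paparas, E.~Pountourakis, and V.~Zissimopoulos.
Clustering on $k$-edge-colored graphs.
\emph{Discrete Applied Mathematics}, 211:15--22, 2016.

\bibitem{BNS}
N.~Buchbinder, J.~Naor, and R.~Schwartz.
Simplex partitioning via exponential clocks and the multiway cut problem.
In \emph{STOC}, pages 535--544, 2013.

\bibitem{BSW}
N.~Buchbinder, R.~Schwartz, and B.~Weizman.
Simplex transformations and the multiway cut problem.
In \emph{SODA}, 2017.

\bibitem{CM}
C.~Chekuri and V.~Madan.
Simple and fast rounding algorithms for directed and node-weighted multiway cuts.
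In \emph{SODA}, 2016.

\bibitem{CSSV}
A.~Crane, T.~Stanley, B.~D. Sullivan, and N.~Veldt.
Edge-colored clustering in hypergraphs: Beyond minimizing unsatisfied edges.
In \emph{ICML}, 2025. arXiv:2502.13000.

\bibitem{GHYZ}
D.~Ge, S.~He, Y.~Ye, and J.~Zhang.
Geometric rounding: a dependent randomized rounding scheme.
\emph{Journal of Combinatorial Optimization}, 22, 2011.

\bibitem{HV}
S.~Han and N.~Veldt.
An improved combinatorial algorithm for edge-colored clustering in hypergraphs.
arXiv:2603.03273, 2026.

\bibitem{Hochbaum}
D.~S. Hochbaum.
Efficient bounds for the stable set, vertex cover and set packing problems.
\emph{Discrete Applied Mathematics}, 6(3):243--254, 1983.

\bibitem{KT}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships:
metric labeling and Markov random fields.
\emph{Journal of the ACM}, 49(5):616--639, 2002.

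\bibitem{MJ}
R.~Moulton and Y.~Jiang.
Maximally consistent sampling and the Jaccard index of probability distributions.
In \emph{ICDM}, 2018.

\bibitem{NT}
G.~L. Nemhauser and L.~E. Trotter.
Vertex packings: structural properties and algorithms.
\emph{Mathematical Programming}, 8(1):232--248, 1975.

\bibitem{SYV}
A.~Sairam, S.~Yalam, and N.~Veldt.
Edge-colored clustering with soft-penalized node deletions.
arXiv:2611.41816, 2026.

\bibitem{Veldt}
N.~Veldt.
Optimal LP rounding and linear-time approximation algorithms for clustering
edge-colored hypergraphs.
In \emph{ICML}, 2023. arXiv:2208.06506.

\end{thebibliography}

\end{document}
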